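# On Linear Convergence of DC based Methods for Phase Retrieval without Analyticity, Smoothness or Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Lai, Varghese and Xu proposed a difference-of-convex (DC) algorithm for recovering a signal from measurements $f(\langle a_i,x\rangle)$ with $f$ convex. Their main theorem asserts linear convergence from any initial guess when the objective is analytic, one convex part has a Lipschitz gradient and the other is strongly convex. We remove all three hypotheses for almost all data. For every nonnegative convex $f$ with a unique minimizer, every nonzero signal in $\mathbb R^n$ with $n\ge3$, and almost every choice of $m\ge n+2$ measurement vectors, the algorithm converges linearly from every initial guess. No Kurdyka–Łojasiewicz property is assumed. An example with $f(t)=t^2$ shows that a null set must be excluded even under the original hypotheses. We also prove linear convergence for an arbitrary pair of convex functions after almost every tilt and shift. After a random tilt alone, the expected number of iterations needed to reach an $\varepsilon$-critical point is $O(\log(1/\varepsilon))$.

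## 1. Introduction

### 1.1. Phase retrieval

Let $A\in\mathbb R^{m\times n}$ have rows $a_1,\dots,a_m$ and let $f:\mathbb R\to[0,\infty)$ be convex. Generalized phase retrieval asks for a signal $x^\star$ given the values $b_i=f(\langle a_i,x^\star\rangle)$, possibly corrupted by noise. The classical case is $f(t)=t^2$. In [15] the least squares objective $F(x)=\sum_i(f(\langle a_i,x\rangle)-b_i)^2$ is written as $F_1-F_2$ with the convex functions

$$F_1(x)=\sum_{i=1}^m\big(f(\langle a_i,x\rangle)^2+b_i^2\big),\qquad F_2(x)=2\sum_{i=1}^m b_if(\langle a_i,x\rangle). \tag{1.1}$$

It is then minimized by the DC algorithm [21]:

$$y^k\in\partial F_2(x^k),\qquad x^{k+1}\in\operatorname*{argmin}_x\ F_1(x)-\langle y^k,x\rangle . \tag{1.2}$$

We call any sequence satisfying (1.2) a *DC sequence*. A point $x$ is *critical* if $\partial F_1(x)\cap\partial F_2(x)\ne\emptyset$.

Theorem 3.2 of [15] states that every DC sequence converges linearly to a critical point, provided that $F$ is real analytic, $\nabla F_1$ is Lipschitz and $F_2$ is strongly convex on a bounded region. Its proof uses the Kurdyka–Łojasiewicz (KL) inequality. The same tool gives convergence for subanalytic data [16] and for proximal and Bregman variants [17, 23], again under smoothness or strong convexity assumptions. The rate in this theory depends on the KL exponent, which is usually unknown. A general convex $f$ provides no KL inequality, and without one even a smooth function can have descent trajectories that spiral forever [2]. The worst-case complexity of (1.2) is polynomial in $1/\varepsilon$ [1, 14].

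For $f(t)=t^2$ and Gaussian measurements there are strong recovery results once $m$ is at least of order $n\log n$; see [4, 5, 13]. In another direction, nondegeneracy under generic perturbations is known for smooth problems [22], for convex and lower-$C^2$ functions [8], and for semialgebraic problems [7]. The objective (1.1) need not belong to any of these classes. For instance, $f'$ may have a dense set of jumps together with a singular continuous part.

### 1.2. Our contribution

Our main result, Theorem 3.2, gives the estimate $\|x^k-\bar x\|\le C\tau^k$ for every DC sequence of (1.1) and almost all data, exact or noisy. The only requirements on $f\ge0$ are convexity and a unique minimizer. The exceptional set does not depend on the initial guess or on the choices made in (1.2). Example 3.7 shows that it cannot be omitted. There all hypotheses of [15, Theorem 3.2] hold and the error is of order $1/k$.

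The smooth and semialgebraic theories do not reach this setting for a specific reason. Both $F_1$ and $F_2$ are built from $f$, so they have their kinks and points of infinite curvature at the same places, whatever the data. We show that the kinks are identified after finitely many steps, and that the remaining iteration has a hyperbolic linearization in Minty coordinates.

We then consider arbitrary convex $F_1,F_2$. Theorem 4.1 proves linear convergence after almost every tilt and shift, the type of perturbation used in [7]. If one of the two gradients is Lipschitz, the tilt suffices. Theorem 5.1 treats a tilt alone with no smoothness. It proves convergence for almost every tilt and bounds the expected number of iterations by $O(\log(1/\varepsilon))$, with a constant exponential in $n$. To our knowledge these are the first results of this kind for general convex pairs. As in [15], the limit is a critical point and need not be a global minimizer.

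Several ideas are borrowed. Drusvyatskiy and Lewis [8] obtained genericity from Minty's parametrization [19] and Lipschitz images of null sets. The last step of Proposition 3.4 is a form of Perron's classical theorem on perturbed linear recursions. Section 4 combines the Brøndsted–Rockafellar lemma [3] with an error bound argument in the manner of [18]. The covering in Section 5 adapts the cap covering method of Ewald, Larman and Rogers [10], which was used to measure the graphs of differentials of DC functions in [20, 12].

### 1.3. Organization

Section 2 collects tools from geometric measure theory. Section 3 proves the main theorem. Sections 4 and 5 concern general convex pairs, and the Appendix proves the covering lemma used in Section 5.

## 2. On the Zeros of Lipschitz Systems

"Almost every" and "null" refer to Lebesgue measure. The exceptional sets to which we apply Fubini's theorem are projections of Borel sets, so they are measurable. The following fact is a consequence of Rademacher's theorem and the area formula [9, Chapter 3].

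**Lemma 2.1.** *Let $g$ be a locally Lipschitz map from an open subset of $\mathbb R^N$ to $\mathbb R^N$, and let $E\subset\mathbb R^N$ be null. For almost every $q$, each solution $z$ of $g(z)=q$ lies outside $E$, and $g$ has an invertible derivative at $z$.*

We need a version with parameters. Let $\Theta:\mathbb R^N\times\mathbb R^M\to\mathbb R^N$ be locally Lipschitz. Call a zero $(z,p)$ of $\Theta$ *flexible* if there is a surjective linear map $T$ such that

$$\Theta(z',p')-\Theta(z',p'')=T(p'-p'')+o(\|p'-p''\|)\quad\text{as }(z',p',p'')\to(z,p,p).$$

**Lemma 2.2.** *Let $E\subset\mathbb R^N$ be null. For almost every $p$, each flexible zero $(z,p)$ satisfies*

$$z\notin E,\qquad \liminf_{z'\to z}\frac{\|\Theta(z',p)\|}{\|z'-z\|}>0 .$$

*Proof.* We may assume that $E$ is Borel. Near a flexible zero, split the coordinates as $p=(q,r)$ so that the restriction $T_q$ of $T$ to $q\in\mathbb R^N$ is invertible. For nearby $(z,r)$, the map $q\mapsto q-T_q^{-1}\Theta(z,q,r)$ is a $\frac12$-contraction of a small ball. Its fixed point $g(z,r)$ is Lipschitz. The nearby zeros of $\Theta$ are given by $q=g(z,r)$, and

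$$\|\Theta(z',q,r)\|\ge c\|q-g(z',r)\|$$

for some $c>0$. Lemma 2.1 applied to each $g(\cdot,r)$, followed by Fubini's theorem, proves the claim for the zeros in this neighborhood. Countably many such neighborhoods cover all flexible zeros. ∎

Call a set *thin* if it is covered by countably many Lipschitz images of subsets of $\mathbb R$. Locally Lipschitz images of thin sets are thin. Call a set a *chain* if it is totally ordered coordinatewise after the signs of some coordinates are changed. A chain is thin, because the signed sum of the coordinates parametrizes it.

Finally we recall Minty's theorem [19]. If $\phi$ is proper, closed and convex on $\mathbb R^n$, then $(x,y)\mapsto x+y$ is a bi-Lipschitz bijection from the graph of $\partial\phi$ onto $\mathbb R^n$.

## 3. The DC based Algorithm for Phase Retrieval

We begin with a descent lemma. It holds whenever $F_1$ is proper, closed and convex, $F_2$ is finite and convex, and $F_1(x^0)<\infty$. Define the Fenchel gaps and the decrease

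$$G_j(x,y)=F_j(x)+F_j^*(y)-\langle x,y\rangle\ge0,\qquad \delta_k=F(x^k)-F(x^{k+1}).$$

The gap $G_j(x,y)$ vanishes exactly when $y\in\partial F_j(x)$.

**Lemma 3.1.** *Every DC sequence satisfies*

$$0\le G_j(x,y^k)\le\delta_k\qquad\text{for }x\in[x^k,x^{k+1}],\ j=1,2. \tag{3.1}$$

*If the sequence is bounded and the set of critical points is countable, then it converges to a critical point.*

*Proof.* The function $F$ differs from $G_1(\cdot,y^k)-G_2(\cdot,y^k)$ by a constant, and $G_2(x^k,y^k)=G_1(x^{k+1},y^k)=0$. Hence $\delta_k=G_1(x^k,y^k)+G_2(x^{k+1},y^k)$, and (3.1) follows by convexity.

If $(x^k)$ is bounded, then $(y^k)$ is bounded and $\delta_k\to0$. The set $\bigcap_l\overline{\bigcup_{k\ge l}[x^k,x^{k+1}]}$ is nonempty, compact and connected. By (3.1) and lower semicontinuity it consists of critical points. Being countable, it is a single point. ∎

We can now state the main theorem.

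**Theorem 3.2.** *Let $n\ge3$ and $m\ge n+2$. Let $f:\mathbb R\to[0,\infty)$ be any convex function with a unique minimizer. Consider either of the following cases:*

*(i) almost every pair $(A,b)\in\mathbb R^{m\times n}\times(\min f,\infty)^m$;*

*(ii) any fixed $x^\star\ne0$, almost every $A$, and $b_i=f(\langle a_i,x^\star\rangle)$.*

*Then every DC sequence of (1.1), from any initial guess, converges to a critical point $\bar x$, and there are $C>0$ and $\tau\in(0,1)$ such that*

$$\|x^k-\bar x\|\le C\tau^k\qquad(k\ge0).$$

Such an $f$ grows at least linearly at infinity. We may assume that any $n$ rows of $A$ are independent. Then every subproblem in (1.2) has a solution and $F$ is coercive, so all DC sequences are bounded.

### 3.1. Nondegenerate critical points

Let $t_0$ be the minimizer of $f$, and let $\mathcal K$ be the countable set of points where $f$ is not differentiable. We write $f'_\pm$ for the one-sided derivatives. Parametrize the graph of $\partial f$ by $(U(t),V(t))$ with $U(t)+V(t)=t$. Both functions are nondecreasing and $1$-Lipschitz.

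Call $t$ *regular* if $U'(t)$ exists and either $U(t)\in\mathcal K$ or $t$ is a Lebesgue density point of $U^{-1}(\mathbb R\setminus\mathcal K)$. Almost every $t$ is regular. By Lemma 2.1 the set

$$\mathcal N=\mathcal K\cup\{0,t_0\}\cup U\big(\{t:\ t\text{ is not regular, or }U'(t)=0\}\big)$$

is null. Away from $t_0$ the function $f$ is locally bi-Lipschitz. In both cases of the theorem we may therefore assume

$$b_i\notin f(\mathcal N)\qquad(1\le i\le m). \tag{3.2}$$

Let $\bar x$ be critical, $\bar u=A\bar x$ and $J=\{i:\bar u_i\in\mathcal K\}$. Put $(U_i,V_i)=(U,V)$ for $i\notin J$, and $U_i(t)=\bar u_i$, $V_i(t)=t$ for $i\in J$. Define

$$\Theta(x,t)=\Big(\big(U_i(t_i)-\langle a_i,x\rangle\big)_{i\le m},\ \sum_i\big(f(U_i(t_i))-b_i\big)V_i(t_i)\,a_i\Big). \tag{3.3}$$

As functions of $(x,t,A,b)$, only countably many such maps occur.

Criticality provides $v_i,w_i\in\partial f(\bar u_i)$ such that $\lambda_i=f(\bar u_i)w_i-b_iv_i$ satisfies $A^\top\lambda=0$. Set $\bar t_i=\bar u_i+f'(\bar u_i)$ for $i\notin J$. For $i\in J$ set $\bar t_i=\lambda_i/(f(\bar u_i)-b_i)$, which is defined by (3.2). Then

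$$\lambda_i=(f(\bar u_i)-b_i)V_i(\bar t_i),\qquad \Theta(\bar x,\bar t)=0 .$$

**Definition 3.3.** The critical point $\bar x$ is *nondegenerate* if $\lambda$ can be chosen so that:

- (N1) $\bar t_i$ is regular for $i\notin J$, and $\bar t_i\ne f'_\pm(\bar u_i)$ for $i\in J$;
- (N2) the derivative $D\Theta(\bar x,\bar t)$, which exists by (N1), is invertible.

At such a point define nonnegative diagonal matrices $\alpha,P,Q$ by

$$\alpha_i=U'(\bar t_i),\qquad P_i=\alpha_if'(\bar u_i)^2+(1-\alpha_i)f(\bar u_i),\qquad Q_i=(1-\alpha_i)b_i$$

for $i\notin J$, and by $(\alpha_i,P_i,Q_i)=(0,1,0)$ for $i\in J$. For $\zeta\in\mathbb C$ let $B(\zeta)=\zeta B_1+B_0$ be the square matrix

$$B(\zeta)(h,\sigma)=\big(\alpha\sigma-Ah,\ A^\top(\zeta P-Q)\sigma\big).$$

Up to nonzero factors in the columns indexed by $J$, the matrix $B(1)$ equals $D\Theta(\bar x,\bar t)$, so it is invertible. Let $\tau_0$ be the largest root of $\det B(\zeta)$ in $[0,1)$, or $0$ if there is none.

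**Proposition 3.4.** *If a DC sequence converges to a nondegenerate critical point $\bar x$, then $\|x^k-\bar x\|=O(\tau^k)$ for every $\tau\in(\tau_0,1)$.*

*Proof.* Put $u^k=Ax^k$. By (1.2) there are $v_i^k,w_i^k\in\partial f(u_i^k)$ such that

$$\lambda_i^k=f(u_i^{k+1})w_i^{k+1}-b_iv_i^k\quad\text{satisfies}\quad A^\top\lambda^k=0 .$$

For $i\notin J$ we have $\lambda_i^k\to\lambda_i$. The vectors $a_i$, $i\in J$, are independent because $B(1)$ is invertible. Hence $\lambda^k\to\lambda$.

*Step 1: the kinks are identified.* Let $i\in J$, and suppose that $u_i^k>\bar u_i$ for infinitely many $k$. Along these $k$, both $v_i^k$ and $w_i^k$ tend to $f'_+(\bar u_i)$. The upper limits of $v_i^{k-1}$ and $w_i^{k+1}$ are at most $f'_+(\bar u_i)$. Since $f\ge0$ and $b_i>0$,

$$\lambda_i=\lim\lambda_i^{k}\le(f(\bar u_i)-b_i)f'_+(\bar u_i)\le\lim\lambda_i^{k-1}=\lambda_i .$$

This contradicts (N1). The case $u_i^k<\bar u_i$ is symmetric. Thus $u_i^k=\bar u_i$ for all large $k$.

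*Step 2: linearization.* Put $\sigma_i^k=\lambda_i^{k-1}-\lambda_i$ for $i\in J$, and $\sigma_i^k=u_i^k+w_i^k-\bar t_i$ for $i\notin J$. Then $\xi^k=(x^k-\bar x,\sigma^k)$ tends to $0$.

Let $i\notin J$. If $v_i^k\ne w_i^k$, the interval between $u_i^k+v_i^k$ and $u_i^k+w_i^k$ lies in $U^{-1}(\mathcal K)$. That set has density zero at $\bar t_i$, so

$$u_i^k+v_i^k-\bar t_i=\sigma_i^k+o(|\sigma_i^k|).$$

The derivatives of $U$, $f(U)V$ and $b_iV$ at $\bar t_i$ are $\alpha_i$, $P_i$ and $Q_i$. Expanding $u^k-\bar u$ and $\lambda^k-\lambda$, and using Step 1, we obtain

$$B_1\xi^{k+1}+B_0\xi^k=o(\|\xi^k\|+\|\xi^{k+1}\|). \tag{3.4}$$

*Step 3: $B(\zeta)$ is invertible for $\zeta\notin[0,\infty)$.* Suppose $B(\zeta)(h,\sigma)=0$. Then

$$0=h^*A^\top(\zeta P-Q)\sigma=\zeta\sum_i\alpha_iP_i|\sigma_i|^2-\sum_i\alpha_iQ_i|\sigma_i|^2 . \tag{3.5}$$

Both sums must vanish. Hence $P_i\sigma_i=Q_i\sigma_i=0$ whenever $\alpha_i>0$. If $\alpha_i=0$, then $P_i\ne Q_i$, since otherwise $B(1)$ has a zero column. Put $\sigma_i'=\sigma_i$ in the first case and $\sigma_i'=(\zeta P_i-Q_i)\sigma_i/(P_i-Q_i)$ in the second. Then $B(1)(h,\sigma')=0$, so $h=0$ and $\sigma'=0$. In the second case $\zeta P_i\ne Q_i$, and therefore $\sigma=0$.

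*Step 4: the rate.* By Step 3 and the choice of $\tau$, the inverse $B(\zeta)^{-1}$ is bounded on $\tau\le|\zeta|\le1$. Plancherel's identity gives

$$\sum_{k\in\mathbb Z}\|\eta^k\|^2\le C\sum_{k\in\mathbb Z}\|rB_1\eta^{k+1}+B_0\eta^k\|^2$$

for all finitely supported sequences $\eta$ and all $r\in[\tau,1]$.

Suppose that $\eta^k=\xi^k/r^k$ tends to $0$. Apply the inequality to its restriction to $j\le k\le l$. For large $j$, (3.4) lets us absorb all terms on the right except the two boundary terms. Thus

$$\sum_{k=j}^l\|\eta^k\|^2\le\kappa(\|\eta^j\|^2+\|\eta^l\|^2)$$

with $\kappa>1$ independent of $r$. Letting $l\to\infty$, the tails $S_j=\sum_{k\ge j}\|\eta^k\|^2$ are finite and satisfy $S_j\le\kappa(S_j-S_{j+1})$. Hence $\xi^k=O((\vartheta r)^k)$, where $\vartheta=(1-1/\kappa)^{1/2}$.

Start with $r=1$ and repeatedly replace $r$ by $\max(\tau,\sqrt\vartheta\,r)$. After finitely many rounds $r=\tau$, which proves the claim. ∎

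### 3.2. Generic data

In case (ii), a linear change of variables lets us assume $x^\star=e_1$. We then write $a_i=(s_i,g_i)\in\mathbb R\times\mathbb R^{n-1}$, so that $b_i=f(s_i)$. By (3.2), $s_i\ne0$, and $f'(s_i)$ exists and is nonzero.

**Proposition 3.5.** *In both cases of Theorem 3.2, for almost all data, every nonzero critical point is nondegenerate and the set of critical points is countable.*

*Proof.* A nondegenerate critical point comes from an isolated zero of one of countably many maps (3.3). So the second assertion follows from the first.

Apply Lemma 2.2 to each map (3.3). The parameter is $(A,b)$ in case (i) and $A$ in case (ii), and $E$ is the null set where (N1) fails. For almost all data, a critical point whose zero $(\bar x,\bar t)$ is flexible is then nondegenerate.

The map $\Theta$ is a polynomial in $(A,b)$ with coefficients continuous in $(x,t)$. Also, a convex function is strictly differentiable wherever it is differentiable. Hence the linear map $T$ in the definition of flexibility exists in both cases, and only its surjectivity is in question. Let $(\mu,h)\in\mathbb R^m\times\mathbb R^n$ be orthogonal to its range. Put

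$$Z_i=\mathcal K\cup\{0,t_0\}\cup f^{-1}(b_i).$$

This set is countable. If $\bar u_i\notin Z_i$, then $\bar u_i$, $V_i(\bar t_i)$ and $\lambda_i$ are all nonzero.

*Case (i).* Differentiating in $a_i$ and $b_i$ gives

$$\lambda_ih=\mu_i\bar x,\qquad V_i(\bar t_i)\langle a_i,h\rangle=0 .$$

Since $m>n$, for almost all data the range of $A$ contains no nonzero point of the countable set $\prod_iZ_i$. So $\bar u_i\notin Z_i$ for some $i$. For that index, the first equation makes $h$ a multiple of $\bar x$, and the second gives $h=0$. Then $\mu=0$, and $T$ is surjective.

*Case (ii) with $\bar x\notin\mathbb Re_1$.* Differentiating in $a_i$ gives

$$\lambda_ih=\mu_i\bar x+V_i(\bar t_i)f'(s_i)\langle a_i,h\rangle e_1 . \tag{3.6}$$

For $u\ne0$ put

$$R_i(u)=\frac{f(u)-f(s_i)-s_if'(s_i)}{f'(s_i)\,u}.$$

Let $\mathcal U$ be the set of $u\in\mathbb R^m$ for which $R_i(u_i)$ takes the same value at all indices with $u_i\notin Z_i$. It depends only on $s$.

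We claim that $(\mu,h)\ne0$ forces $\bar u\in\mathcal U$. In that case $h\ne0$ by (3.6). If $\bar u_i\notin Z_i$, then (3.6) shows that $h=\gamma\bar x+\beta e_1$ for unique scalars $\gamma,\beta$. Comparing the coefficients of $e_1$ gives

$$\beta\big(f(\bar u_i)-f(s_i)\big)=f'(s_i)(\gamma\bar u_i+\beta s_i).$$

Thus $\beta\ne0$ and $R_i(\bar u_i)=\gamma/\beta$, which proves the claim.

Next we show that $\mathcal U$ is thin for almost every $s$. On each half-line $R_i$ is a convex or concave function of $1/u$. So $\mathbb R\setminus\{0\}$ splits into finitely many intervals on which $R_i$ is strictly monotone or constant.

Suppose $R_i\equiv\rho$ on an interval of positive length. Then $f(u)=cu+d$ there, where

$$c=\rho f'(s_i),\qquad d=f(s_i)+s_if'(s_i).$$

The function $f$ has countably many affine pieces, and $c\ne0$ on each because the minimizer is unique. A triple $(c,d,\rho)$ determines $s_i$, since $f(s)+sc/\rho$ is strictly monotone on the interval where $f'(s)=c/\rho$. By Fubini's theorem, for almost every $s$ no two of the functions $R_i$ share such a constant value.

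Now fix the indices with $u_i\in Z_i$, the values $u_i$ at these indices, and one of the above intervals for each other index. There are countably many choices. If all the remaining $R_i$ are strictly monotone, the corresponding part of $\mathcal U$ is a chain. If exactly one is constant, it lies on a line. If two are constant, it is empty. So $\mathcal U$ is thin.

Finally suppose that $Ax=u\in\mathcal U$ with $x_j\ne0$ for some $j\ge2$. In terms of the columns of $A$,

$$A_j=\Big(u-\sum_{l\ne j}x_lA_l\Big)\Big/x_j .$$

With the other columns fixed, $A_j$ lies in a countable union of Lipschitz images of subsets of $\mathbb R^{n+1}$. This is null in $\mathbb R^m$ because $m\ge n+2$. Hence $T$ is surjective for almost every $A$.

*Case (ii) with $\bar x=\gamma e_1$, $\gamma\ne0$.* Here we verify nondegeneracy directly. The countable set $Z_j$ depends only on $s_j$. So for almost every $s$ the following holds for all $\gamma\ne0$:

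$$\gamma s_i\in\mathcal K\cup\{t_0\}\quad\Longrightarrow\quad\gamma s_j\notin Z_j\ \text{ for all }j\ne i. \tag{3.7}$$

The possible vectors $\lambda$ lie in a thin set that depends only on $s$. Indeed, when $J=\emptyset$, $\lambda$ is a locally Lipschitz function of $(\gamma,f'(\gamma s_1),\dots,f'(\gamma s_m))$, which ranges over a chain. Each of the countably many other $\gamma$ has $|J|=1$ by (3.7), and contributes at most a line.

If some $\lambda_i\ne0$, then $g_i=-\sum_{j\ne i}\lambda_jg_j/\lambda_i$ lies in a thin set determined by $s$ and the other $g_j$. This is a null event because $n-1\ge2$. So we may assume $\lambda=0$.

Then $\bar u_i\in Z_i$ for all $i$, and (3.7) gives $f(\bar u_i)=b_i$ for all $i$. By (3.2), $\bar u_i\notin\mathcal N$. Thus $J=\emptyset$, (N1) holds, $\alpha_i>0$ and $f'(\bar u_i)\ne0$. If $B(1)(h,\sigma)=0$, then $\sum_if'(\bar u_i)^2\langle a_i,h\rangle^2=0$. Hence $h=0$ and $\sigma=0$, which is (N2). ∎

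### 3.3. Proof of Theorem 3.2

By Lemma 3.1 and Proposition 3.5, every DC sequence converges to a critical point $\bar x$. If $\bar x\ne0$, Proposition 3.4 gives the rate. Suppose that $\bar x=0$.

If $t_0=0$, then $b_i>f(0)$ for all $i$, so the origin is a strict local maximizer of $F$. Since $F(x^k)\ge F(0)$, we have $x^k=0$ for all large $k$.

If $t_0\ne0$, the numbers $c_i^\pm=(f(0)-b_i)f'_\pm(0)$ are nonzero. For almost all data, every set $I$ of $n-1$ indices and every choice of signs satisfy

$$\sum_{i\notin I}c_i^\pm a_i\notin\operatorname{span}\{a_i:i\in I\}. \tag{3.8}$$

Indeed, the corresponding determinant is a nonzero polynomial in $A$ for fixed $b$ in case (i). In case (ii) it is a nonzero polynomial in $g_1,\dots,g_m$ for fixed $s$, because the $s_i$ are nonzero.

We claim that $\delta_k\ge c\|x^k\|$ for some $c>0$ and all large $k$. Otherwise, along a subsequence, $x^k\ne0$, $\delta_k=o(\|x^k\|)$, $x^k/\|x^k\|\to d$ and $y^k\to y$. By (3.1), for every $e\in\mathbb R^n$,

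$$F_j(\|x^k\|e)-F_j(x^k)\ge\langle y^k,\|x^k\|e-x^k\rangle-\delta_k .$$

Divide by $\|x^k\|$ and pass to the limit. This shows that $y$ is a subgradient at $d$ of both directional derivatives

$$F_1'(0;e)=2f(0)\sum_if'(0;\langle a_i,e\rangle),\qquad F_2'(0;e)=2\sum_ib_if'(0;\langle a_i,e\rangle).$$

At most $n-1$ rows are orthogonal to $d$. Choose $I$ to contain their indices. Subtracting the two expressions for $y$ contradicts (3.8), and the claim follows.

Put $\Delta_k=F(x^k)-F(0)\ge0$. For large $k$ we have $\Delta_k\le C\|x^k\|\le(C/c)(\Delta_k-\Delta_{k+1})$. So $\Delta_k$ decays geometrically, and so does $\|x^k\|\le\Delta_k/c$. ∎

**Remark 3.6.** Suppose that the limit in case (ii) is $x^\star$. By (3.5),

$$\tau_0\le\max_i\frac{Q_i}{P_i}=\max_i\frac{ff''}{f'^2+ff''}\big(\langle a_i,x^\star\rangle\big),$$

where $f''=(1-\alpha_i)/\alpha_i$. For $f(t)=|t|^p$ this bound is $(p-1)/(2p-1)$. In the classical case any $\tau>1/3$ is therefore allowed, however badly $A$ is conditioned.

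The assumption on the minimizer cannot simply be dropped. If $f(t)=\max(|t|-1,0)$, every sequence in a small ball about the origin is a DC sequence.

**Example 3.7.** Let $f(t)=t^2$ and $x^\star=(1,0)$. Take the row $(1,1)$ three times, the row $(1,-1)$ once and the row $(1,0)$ six times. Then all $b_i=1$, $F$ is a polynomial and $F_2$ is strongly convex. The point $\bar x=(0,1)$ is critical, with

$$\nabla^2F_1(\bar x)=\begin{pmatrix}48&24\\24&48\end{pmatrix},\qquad\nabla^2F_2=\begin{pmatrix}40&8\\8&16\end{pmatrix}.$$

The iteration map is smooth near $\bar x$. Its derivative has eigenvalues $1$ and $1/3$, and $h=(2,-1)$ is an eigenvector for $1$. The center manifold theorem [6] gives a locally invariant curve $x_2=1-x_1/2+O(x_1^2)$.

Taking the inner product of $\nabla F_1(x^{k+1})=\nabla F_2(x^k)$ with $h$ gives $x_1^{k+1}\|x^{k+1}\|^2=x_1^k$. On the invariant curve this reads

$$x_1^{k+1}=x_1^k+(x_1^k)^2+O(|x_1^k|^3).$$

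A small negative $x_1^0$ yields $x_1^k\sim-1/k$. Adding the rows $e_3,\dots,e_n$, with $x_j^\star=x_j^0=1$ for $j\ge3$, gives the same behavior in any dimension.

The linear rate in [15, Theorem 3.2] therefore does not hold for all data. Its proof uses the KL exponent $1/2$, which is justified there only at critical points with an invertible Hessian.

## 4. General DC Functions

Let $F_1:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be proper, closed and convex, and let $F_2:\mathbb R^n\to\mathbb R$ be convex. This allows convex constraints, an $\ell_1$ penalty, and complex signals written in real coordinates. For $c,d\in\mathbb R^n$ consider the pair

$$F_1(x)-\langle c,x\rangle,\qquad F_2(x-d). \tag{4.1}$$

**Theorem 4.1.** *For almost every $(c,d)$, every bounded DC sequence of (4.1) converges to a critical point $\bar x$, and $\|x^k-\bar x\|\le C\tau^k$ for some $C>0$ and $\tau\in(0,1)$. If $F_1$ or $F_2$ has a locally Lipschitz gradient on $\mathbb R^n$, the same holds for $d=0$ and almost every $c$.*

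*Proof.* Let $\Gamma_1,\Gamma_2$ be the graphs of the subdifferentials of the two functions (4.1). We first show that each $\bar z\in\Gamma_1\cap\Gamma_2$ has a constant $\kappa$ such that

$$\|z'-\bar z\|+\|z''-\bar z\|\le\kappa\|z'-z''\|\quad\text{for }z'\in\Gamma_1,\ z''\in\Gamma_2\text{ near }\bar z. \tag{4.2}$$

Let $z_j=(X_j,Y_j)$ be the Minty parametrization of the graph of $\partial F_j$. Points of $\Gamma_1\cap\Gamma_2$ correspond to solutions of $z_1(t_1)-z_2(t_2)=(d,c)$. Lemma 2.1 in $\mathbb R^{2n}$ gives (4.2) for almost every $(c,d)$.

If $\nabla F_1$ is locally Lipschitz and $d=0$, apply Lemma 2.1 instead to $g=\nabla F_1\circ X_2-Y_2$. For $z''=z_2(t)$ we have $\|g(t)-c\|\le C\|z'-z''\|$ near $\bar z$, so (4.2) holds for almost every $c$. If $\nabla F_2$ is locally Lipschitz, use $g=Y_1-\nabla F_2\circ X_1$.

From now on $F_1,F_2$ denote the functions (4.1). By (4.2) the set $\Gamma_1\cap\Gamma_2$ is countable, so Lemma 3.1 gives $x^k\to\bar x$. The cluster points of $(y^k)$ lie in $\partial F_1(\bar x)\cap\partial F_2(\bar x)$, which is convex and countable. Hence $y^k$ converges to some $\bar y$.

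If $G_j(x,y)\le\delta$, then $(x,y)$ is within $\sqrt{2\delta}$ of $\Gamma_j$. To see this, take $(x',y')\in\Gamma_j$ with $x'+y'=x+y$. Then

$$-\|x-x'\|^2=\langle x-x',y-y'\rangle=G_j(x,y')+G_j(x',y)-G_j(x,y)\ge-\delta .$$

By (3.1), the points $(x^k,y^k)\in\Gamma_2$ and $(x^{k+1},y^k)\in\Gamma_1$ are each within $\sqrt{2\delta_k}$ of the other graph. By (4.2), both are within $\kappa\sqrt{2\delta_k}$ of $(\bar x,\bar y)$ for large $k$. The subgradient inequalities give

$$F(x^{k+1})-F(\bar x)\le\langle y^k-\bar y,\ x^{k+1}-\bar x\rangle\le2\kappa^2\big(F(x^k)-F(x^{k+1})\big).$$

Thus $F(x^k)-F(\bar x)$ decays geometrically. So do $\delta_k$ and $\|x^k-\bar x\|\le\kappa\sqrt{2\delta_k}$. ∎

## 5. On the Number of Iterations

We now take $d=0$ in (4.1) and assume no smoothness. Call $x$ *$\varepsilon$-critical* if both Fenchel gaps are at most $\varepsilon$ at $(x,y)$ for some $y$. By (3.1), $x^k$ is $\varepsilon$-critical whenever $\delta_k\le\varepsilon$.

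**Theorem 5.1.** *Let $F_1,F_2:\mathbb R^n\to\mathbb R$ be convex, and consider (4.1) with $d=0$.*

*(a) For almost every $c$, every bounded DC sequence has finite length and converges to a critical point.*

*(b) Suppose that $F_1,F_2$ are $L$-Lipschitz, that $c$ is uniform in the ball $\|c\|\le\varrho$ with $\varrho\le L$, and that $0<\varepsilon\le LR$. There is a random variable $N(c)$ with*

$$\mathbb E\,N\le6+34\Big(\frac{3600L}{\varrho}\Big)^n\Big\lceil\log_2\frac{LR}\varepsilon\Big\rceil$$

*such that every DC sequence in the ball $\|x\|\le R$ has at most $N(c)$ iterates that are not $\varepsilon$-critical.*

By scaling we may take $L=R=1$. Let $G_j$ be the gaps of the unperturbed functions. Call $(x,y_1,y_2)$ an *$\varepsilon$-triple with tilt $y_1-y_2$* if $\|x\|\le1$ and $G_j(x,y_j)\le\varepsilon$ for $j=1,2$. Write $F^c=F_1-F_2-\langle c,\cdot\rangle$, and let $\omega_n$ be the volume of the unit ball. The following lemma is proved in the Appendix.

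**Lemma 5.2.** *For $0<\varepsilon\le1$ there is a Borel function $\nu_\varepsilon$ on $\mathbb R^n$ with $\int\nu_\varepsilon\le3600^n\omega_n$ and the following property. The $\varepsilon$-triples with tilt $c$ fall into at most $\nu_\varepsilon(c)$ classes, and within each class*

$$\|x-x'\|\le4\sqrt\varepsilon,\qquad|F^c(x)-F^c(x')|\le17\varepsilon .$$

*Proof of Theorem 5.1.* Consider a DC sequence in the unit ball. If $\delta_k\le\varepsilon$, then by (3.1) the triple $(x,y^k+c,y^k)$ is an $\varepsilon$-triple with tilt $c$ for every $x\in[x^k,x^{k+1}]$. The iterates with $\varepsilon/2<\delta_k\le\varepsilon$ have objective values more than $\varepsilon/2$ apart, so each class contains at most $34$ of them. Therefore

$$\#\{k:\varepsilon/2<\delta_k\le\varepsilon\}\le34\nu_\varepsilon(c),\qquad \|x^{k+1}-x^k\|\le4\sqrt\varepsilon\,\nu_\varepsilon(c)\ \text{ if }\delta_k\le\varepsilon. \tag{5.1}$$

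For $\|c\|\le1$ the oscillation of $F^c$ on the unit ball is at most $6$, so at most $6$ steps have $\delta_k>1$. Summing the first bound in (5.1) over dyadic scales and integrating in $c$ proves (b).

For (a), fix an integer $R$. Replace $F_1,F_2$ by Lipschitz convex functions that agree with them on the ball of radius $R+1$. This does not change the DC sequences in the ball of radius $R$. After scaling, the series $\sum_{j\ge1}j^{-2}\nu_{2^{-j}}$ is integrable, so $\nu_{2^{-j}}(c)=O(j^2)$ for almost every $c$.

For such $c$, (5.1) shows that steps with $\delta_k=0$ have length zero. The steps with $0<\delta_k\le1$ have total length at most

$$136\sum_{j\ge0}2^{-j/2}\nu_{2^{-j}}(c)^2<\infty .$$

Only finitely many steps remain. The limit is critical by (3.1), and a countable union over $R$ completes the proof. ∎

We do not know whether a tilt alone gives the pointwise linear rate of Theorem 4.1 when neither function is smooth.

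## 6. Appendix

*Proof of Lemma 5.2.* Put $H=\frac12\|\cdot\|^2+F_1+F_2$ and $\Phi=H^*$, and let $G(x,y)=H(x)+\Phi(y)-\langle x,y\rangle\ge0$. The gradient of $\Phi$ is $1$-Lipschitz, and $\|\nabla\Phi(y)-y\|\le2$. The definition of the conjugate gives

$$G(x,x''+y_1+y_2)\le\tfrac12\|x-x''\|^2+G_1(x,y_1)+G_2(x,y_2). \tag{6.1}$$

Define the symmetric convex sets

$$M(y)=\{e:\ \Phi(y+e)+\Phi(y-e)-2\Phi(y)\le\varepsilon\}.$$

The second difference lies between $\|e\|^2-4\|e\|$ and $\|e\|^2$. So $M(y)$ contains the ball of radius $\sqrt\varepsilon$ and lies in the ball of radius $5$.

For a fixed center $z$, write $M=M(z)$, $x_0=\nabla\Phi(z)$ and

$$D(e)=\Phi(z+e)-\Phi(z)-\langle x_0,e\rangle .$$

Then $D$ is convex and nonnegative, $D(0)=0$, and $M=\{e:D(e)+D(-e)\le\varepsilon\}$. Moreover

$$G(x,z+e)=G(x,z)+D(e)-\langle x-x_0,e\rangle. \tag{6.2}$$

*Step 1: a covering.* For $q\in M/2$ we have

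$$M/4\subset M(z+q)\subset2M. \tag{6.3}$$

Indeed, if $e\in M/2$, then $D(q+e)+D(q-e)\le2\varepsilon$, so $e/2\in M(z+q)$. Conversely, if $e\in M(z+q)$, then

$$D(e/2)+D(-e/2)\le\tfrac12\big(D(q+e)+D(q-e)\big)+D(-q)\le\tfrac\varepsilon2+D(q)+D(-q)\le\varepsilon .$$

Choose a maximal family of points $z_l$ with $\|z_l\|\le3$ such that the sets $z_l+M(z_l)/18$ are disjoint. These sets lie in the ball of radius $4$. Hence the family is finite and

$$\sum_l\operatorname{vol}M(z_l)\le72^n\omega_n. \tag{6.4}$$

If $\|y\|\le3$, then $y+M(y)/18$ meets some $z_l+M(z_l)/18$. Applying (6.3) at a common point gives $M(y)\subset8M(z_l)$, and so $y\in z_l+M(z_l)/2$.

An $\varepsilon$-triple has $\|y_1\|,\|y_2\|\le1$, since $F_1,F_2$ are $1$-Lipschitz. Assign it to a class $l$ for which $x+y_1+y_2\in z_l+M(z_l)/2$.

*Step 2: two triples in one class.* Let $z$ be the center of the class. Write

$$x+y_1+y_2=z+q,\qquad x'+y_1'+y_2'=z+q',\qquad q,q'\in M/2 .$$

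By (6.1), $G(x,z+q)\le2\varepsilon$. For $e\in M/2$, (6.2) then gives $0\le G(x,z+q+e)\le3\varepsilon-\langle x-x_0,e\rangle$. Hence

$$|\langle x-x_0,e\rangle|\le3\varepsilon\qquad(e\in M/2), \tag{6.5}$$

and the same holds for $x'$. It follows that

$$\begin{aligned}&\|x-x'\|^2+\sum_{j=1}^2\big(G_j(x,y_j')+G_j(x',y_j)\big)\\&\qquad=\langle x-x',q-q'\rangle+\sum_{j=1}^2\big(G_j(x,y_j)+G_j(x',y_j')\big)\le16\varepsilon .\end{aligned} \tag{6.6}$$

In particular $\|x-x'\|\le4\sqrt\varepsilon$. For $c=y_1-y_2$, the function $F^c$ differs from $G_1(\cdot,y_1)-G_2(\cdot,y_2)$ by a constant. So (6.6) also gives $|F^c(x)-F^c(x')|\le17\varepsilon$.

*Step 3: the tilts in one class.* Let $e=y_1'-y_1$. Then $z+q+e=x+y_1'+y_2$ and $z+q'-e=x'+y_1+y_2'$. By (6.1) and (6.6),

$$G(x,z+q+e)+G(x,z+q'-e)\le18\varepsilon .$$

Now (6.2) and (6.5) give $D(q+e)+D(q'-e)\le24\varepsilon$. By convexity,

$$D(e/2)+D(-e/2)\le12\varepsilon+\tfrac12\big(D(-q)+D(-q')\big)\le\tfrac{25}2\varepsilon .$$

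Thus $y_1'-y_1\in25M$, and likewise $y_2'-y_2\in25M$.

Choose a triple in each nonempty class $l$, and let $c_l$ be its tilt. All tilts in that class lie in $c_l+50M(z_l)$. Let $\nu_\varepsilon(c)$ be the number of these sets that contain $c$. By (6.4), $\int\nu_\varepsilon\le3600^n\omega_n$. ∎

Standard facts on subdifferentials and conjugates used in this paper can be found in [11].
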